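# A Direct Convergence Proof for Online-Batch Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

OBSCURE is a stochastic subgradient algorithm for $p$-norm Multi Kernel Learning. Its convergence theorem, due to Orabona, Jie and Caputo, rests on a chain of results about conjugate functions, mirror descent and adaptive regularization.

We give a short proof that uses only Hölder's inequality and calculus in one variable. It covers the unmodified algorithm, every convex Lipschitz loss and every $1<p\le 2$. It recovers the first of the two published rates with the same constant, and improves the second by a factor $\sqrt{2(1+\log T)}$. Like the original argument, it bounds the error of a random or averaged iterate. We show that this is necessary: read as a claim about the last iterate, the published statement is false.

**Keywords:** multiple kernel learning, stochastic subgradient descent, adaptive learning rates, convergence bounds

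## 1. Introduction

A classifier with access to several descriptions of the same data must decide how much to trust each of them. Multi Kernel Learning (MKL) makes this decision part of training (Lanckriet et al., 2004), and its $p$-norm variant lets the user choose how sparse the combination should be (Kloft et al., 2009). Orabona et al. (2012) solve the $p$-norm problem with an algorithm called OBSCURE. Their main result, Theorem 3 of that paper, bounds its error by the smaller of two rates. One is of order $\log T/(\lambda T)$, while the other stays useful as the regularization weight $\lambda$ tends to zero.

The published proof has several layers. It computes a constrained Fenchel conjugate in order to recognize the algorithm as mirror descent, and it imports the strong convexity of the squared group norm (see Kakade et al., 2012). Following Do et al. (2009), it then adds proximal terms to the losses. Finally, it applies a regret theorem of Shalev-Shwartz and Singer (2007) and a balancing lemma of Bartlett et al. (2008), and optimizes over an auxiliary sequence.

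The closest later work we know is that of Orseau and Hutter (2021, Sections 3.2 and 3.3), who build on Bartlett et al. (2008) and de Rooij et al. (2014). They analyze essentially the same learning rate for Euclidean gradient descent without added regularizers, bounding the regret by the quantity that the learning rate accumulates. We use this idea, as well as their square-root estimate of that quantity. Carrying their argument over to OBSCURE through the textbook theory of mirror descent (Orabona, 2019) would still take three more ingredients: strong convexity of the regularizer, the identification of the update with a constrained mirror step, and the one-step lemma of mirror descent.

Here we dispense with all three. We follow a potential in the variables that the algorithm already stores. The subgradient step is handled by a Taylor expansion, and the rescaling step by the sign of one derivative. The potential is the Fenchel–Young gap, a form of the Bregman divergence familiar from $p$-norm algorithms (Grove et al., 2001; Auer et al., 2002). The few facts we need about it are checked directly, and no external result on optimization or on the geometry of norms is invoked.

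One point in the published statement needs care. It is written for an iterate $w_T$, but its proof divides a cumulative bound by $T$ and takes expectations. That controls an iterate whose index is uniform in $\{1,\dots,T\}$, and this is the theorem we prove. For the last iterate we give a counterexample with two samples and the hinge loss. We also show that the first rate does hold for the last iterate, up to a factor of 3.

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the whole proof, and Section 5 compares it with the original. The two claims about the last iterate are proved in the Appendix.

## 2. $p$-norm Multi Kernel Learning

We begin with the norms, and then state the optimization problem.

### 2.1 Definitions

Fix $1<p\le2$ and let $q\ge 2$ satisfy $1/p+1/q=1$. A vector $w=[w^1,\dots,w^F]$ has one block for each kernel. Each block lies in a real Hilbert space, of any dimension, with norm $|\cdot|$. Put
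$$u\cdot v=\sum_{j} u^j\cdot v^j,\qquad \|w\|_{2,p}=\Big(\sum_{j}|w^j|^p\Big)^{1/p}.$$
Hölder's inequality gives $|u\cdot v|\le\|u\|_{2,p}\|v\|_{2,q}$.

Define the map $J$ by $J(0)=0$ and
$$J(v)^j=\left(\frac{|v^j|}{\|v\|_{2,q}}\right)^{q-2}v^j ,$$
with the convention $0^0=1$. It satisfies
$$\|J(v)\|_{2,p}=\|v\|_{2,q},\qquad J(v)\cdot v=\|v\|_{2,q}^2 . \tag{1}$$
Indeed, by homogeneity we may take $\|v\|_{2,q}=1$. Since $(q-1)p=q$, both $\|J(v)\|_{2,p}^p$ and $J(v)\cdot v$ then equal $\sum_j|v^j|^q=1$.

### 2.2 The Optimization Problem

Let $(x_i,y_i)_{i=1}^N$ be a training set, let $\ell$ be a loss that is convex and Lipschitz in $w$, and let $\lambda>0$. The objective is
$$f(w)=\frac\lambda2\|w\|_{2,p}^2+\frac1N\sum_{i=1}^N\ell(w,x_i,y_i),$$
and $w^*$ denotes its minimizer.

## 3. The OBSCURE Algorithm

OBSCURE has two stages. The first starts from $\theta=0$ and repeats the update $\theta\leftarrow\theta-\eta z$, where $z$ is a subgradient of the loss on a random sample at $w=J(\theta/q)$. It hands over its final $\theta$, together with the radius $R=\sqrt{2f(w)/\lambda}$. For a nonnegative loss, both $w$ and $w^*$ have norm at most $R$.

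The convergence theorem concerns the second stage, shown below. We regard its input as fixed, and we allow any $R>0$ and any $\theta_1$ with $\|w_1\|_{2,p}\le R$. The original analysis makes the same requirement on the starting point.

> **Algorithm 1** Second stage of OBSCURE (Orabona et al., 2012)
>
> **Input:** $q,\lambda,R,\theta_1$. Set $s_0=0$. For $t=1,\dots,T$:
>
> 1. Set $w_t=J(\theta_t/q)$.
> 2. Draw $i_t$ uniformly, independently of the past, and take $z_t\in\partial\ell(w_t,x_{i_t},y_{i_t})$.
> 3. Set $d_t=\lambda t+s_{t-1}$ and $G_t=\frac\lambda q\|\theta_t\|_{2,q}+\|z_t\|_{2,q}$.
> 4. Set $s_t=s_{t-1}+\frac12\big(\sqrt{d_t^2+qG_t^2/R^2}-d_t\big)$ and $\eta_t=q/(\lambda t+s_t)$.
> 5. Set $\theta_{t+1/2}=(1-\lambda\eta_t/q)\,\theta_t-\eta_tz_t$.
> 6. Set $\theta_{t+1}=\min\big(1,\,qR/\|\theta_{t+1/2}\|_{2,q}\big)\,\theta_{t+1/2}$.

It is convenient to write
$$v_t=\theta_t/q,\qquad g_t=\lambda v_t+z_t,\qquad a_t=\lambda t+s_t,\qquad \delta_t=s_t-s_{t-1}\ge0 .$$
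Lines 5 and 6 say that *$v_{t+1}$ is the vector $v_t-g_t/a_t$, shrunk to norm $R$ if it is longer*. Hence $\|v_t\|_{2,q}\le R$ for all $t$, the case $t=1$ following from (1). Also $\|g_t\|_{2,q}\le G_t$.

By line 4, $a_t$ and $\delta_t$ are the two numbers $\frac12\big(\sqrt{d_t^2+qG_t^2/R^2}\pm d_t\big)$. Multiplying them gives
$$4R^2\,\delta_t\,a_t=qG_t^2 . \tag{2}$$

## 4. Analysis

The first lemma replaces the expansion of a square in Euclidean space. Both the inequality and the method of proof are classical; see Dümbgen et al. (2010) for scalar blocks.

**Lemma 1** *For all $v$ and $g$,*
$$\tfrac12\|v+g\|_{2,q}^2\le\tfrac12\|v\|_{2,q}^2+J(v)\cdot g+\tfrac{q-1}2\|g\|_{2,q}^2 .$$

**Proof** If $v$ is a multiple of $g$, then (1) gives equality with $1$ in place of $q-1$. Otherwise $b=v+\tau g$ is nonzero for every real $\tau$, so $S(\tau)=\sum_j|b^j|^q$ is positive. Each summand is twice continuously differentiable, because either $b^j$ never vanishes or the summand has the form $|\tau-\tau_0|^q|g^j|^q$. Let $n^j=b^j/|b^j|$, or $0$ if $b^j=0$. Then $S'=q\sum_j|b^j|^{q-2}\,b^j\cdot g^j$, and
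$$
\begin{aligned}
S''&=q\sum_j|b^j|^{q-2}\big(|g^j|^2+(q-2)(n^j\cdot g^j)^2\big)\\
&\le q(q-1)\sum_j|b^j|^{q-2}|g^j|^2\ \le\ q(q-1)\,S^{1-2/q}\,\|g\|_{2,q}^2
\end{aligned}
$$
by Hölder's inequality. The function $\varphi=\frac12S^{2/q}$ has $\varphi'(0)=J(v)\cdot g$. Since $2/q\le1$, it also has
$$\varphi''\le\tfrac1qS^{2/q-1}S''\le(q-1)\|g\|_{2,q}^2 .$$
Taylor's formula on $[0,1]$ gives the claim. ■

Now fix any $u$ with $\|u\|_{2,p}\le R$, and define
$$\Phi(v)=\tfrac12\|v\|_{2,q}^2-u\cdot v+\tfrac12\|u\|_{2,p}^2,\qquad f_t(w)=\tfrac\lambda2\|w\|_{2,p}^2+\ell(w,x_{i_t},y_{i_t}).$$
Hölder's inequality gives $0\le\Phi(v_t)\le2R^2$.

**Lemma 2** *At every step of Algorithm 1, whichever samples are drawn,*
$$f_t(w_t)-f_t(u)\le a_{t-1}\Phi(v_t)-a_t\Phi(v_{t+1})+4R^2\delta_t .$$

**Proof** If $\|e\|_{2,q}=1$ and $r\ge R$, then $\frac{d}{dr}\Phi(re)=r-u\cdot e\ge0$. So shrinking a vector to norm $R$ cannot increase $\Phi$. By Lemma 1,
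$$a_t\Phi(v_{t+1})\le a_t\Phi(v_t-g_t/a_t)\le a_t\Phi(v_t)-(w_t-u)\cdot g_t+\frac{qG_t^2}{2a_t},$$
and the last term equals $2R^2\delta_t$ by (2).

From (1) we have $(w_t-u)\cdot v_t=\Phi(v_t)+\frac12\|w_t\|_{2,p}^2-\frac12\|u\|_{2,p}^2$. Multiply by $\lambda$ and add the subgradient inequality for $z_t$ to get
$$(w_t-u)\cdot g_t\ge\lambda\Phi(v_t)+f_t(w_t)-f_t(u).$$
The two displays together give
$$f_t(w_t)-f_t(u)\le(a_t-\lambda)\Phi(v_t)-a_t\Phi(v_{t+1})+2R^2\delta_t .$$
To finish, use $a_t-\lambda=a_{t-1}+\delta_t$ and $\Phi(v_t)\le2R^2$. ■

Summing this inequality yields the convergence theorem.

**Theorem 3** *Let $1<p\le2$. Assume that $\|w_1\|_{2,p}\le R$, $\|w^*\|_{2,p}\le R$ and $\|z_t\|_{2,q}\le L$ for all $t$, and put $c=\lambda R+L$. Let $\hat w$ be either a uniformly random one of $w_1,\dots,w_T$, or their average. Then*
$$\mathbb E f(\hat w)-f(w^*)\le\min\left(\frac{qc^2(1+\log T)}{\lambda T},\ cR\sqrt{\frac{8q}{T}}\right).$$

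**Proof** Sum Lemma 2 with $u=w^*$. Since $a_0=0$ and $\Phi\ge0$,
$$\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big)\le4R^2s_T . \tag{3}$$
As $G_t\le c$, identity (2) gives $4R^2\delta_t(\lambda t+s_t)\le qc^2$. Keeping one term of $\lambda t+s_t$ at a time, we find
$$4R^2\delta_t\le\frac{qc^2}{\lambda t},\qquad s_t^2-s_{t-1}^2\le2\delta_ts_t\le\frac{qc^2}{2R^2}. \tag{4}$$
Summing each of these over $t$ shows that
$$4R^2s_T\le\min\Big(qc^2(1+\log T)/\lambda,\ cR\sqrt{8qT}\Big).$$
Finally, $i_t$ is independent of $w_t$, so the $t$-th term of (3) has expectation $\mathbb Ef(w_t)-f(w^*)$. Dividing by $T$ proves the bound for a random iterate. The bound for the average follows from the convexity of $f$. ■

The last step is the usual online-to-batch conversion (see Cesa-Bianchi et al., 2004). For comparison, the bound of Orabona et al. (2012), once multiplied out, is
$$\min\left(\frac{qc^2(1+\log T)}{\lambda T},\ 4cR\sqrt{\frac{q(1+\log T)}{T}}\right). \tag{5}$$
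The first terms agree, and the second term in Theorem 3 is smaller by a factor $\sqrt{2(1+\log T)}$.

### 4.1 The Last Iterate

The proof of the convergence theorem is now complete. The next proposition explains why $\hat w$ cannot be replaced by $w_T$, and what remains true of $w_T$.

**Proposition 4**

*(a) For every $T\ge3$ there is a problem with the hinge loss, two unit-norm samples, $F=1$ and $p=2$, satisfying the hypotheses of Theorem 3 with $c\le2$, on which every run has $f(w_T)-f(w^*)\ge R/24$. Its starting point and radius are those returned by the first stage, run to convergence with a suitable $\eta$.*

*(b) Under the hypotheses of Theorem 3, $\ \mathbb Ef(w_T)-f(w^*)\le3qc^2(1+\log T)/(\lambda T)$.*

On the problems in (a), the quantity (5) is at most $8R\sqrt{2(1+\log T)/T}$. Therefore no constant multiple of (5) bounds the error of the last iterate in general. Shifting $T$ by one gives the same conclusion for $w_{T+1}$.

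## 5. Conclusions and Discussion

The convergence of OBSCURE follows from one telescoping inequality and the identity (2). The table shows what has become of each ingredient of the original proof.

| Original proof | This proof |
|---|---|
| Strong convexity of the squared group norm (cited) | One second derivative, in Lemma 1 |
| Gradient of a constrained Fenchel conjugate | The inequality $r-u\cdot e\ge0$ |
| Mirror descent regret theorem (cited) | The three displays in the proof of Lemma 2 |
| Auxiliary proximal losses | Not needed |
| Balancing lemma (cited), then optimization over a sequence | The two estimates in (4) |

The last two rows follow the Euclidean analysis of Orseau and Hutter (2021), although their general tuning theorem is not needed. The first three rows let the argument work for group norms without passing through mirror descent. The $(2,p)$-norm enters only through Hölder's inequality and (1). It is never differentiated, and no projection problem is solved.

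Proposition 4 also has a practical consequence. When $\lambda$ is small, an implementation that relies on the second rate should return an averaged or random iterate.

## Appendix A. Proof of Proposition 4

Part (a) uses a long run of small subgradients followed by a large one. This mechanism is known to defeat the last iterate of AdaGrad (Preobrazhenskaia et al., 2026, Proposition 2.3; Ou and Wang, 2026). Here the regularizer triggers it under ordinary uniform sampling. Part (b) applies the suffix-averaging argument of Shamir and Zhang (2013) to Lemma 2.

**Proof of (a)** Work in $\mathbb R^2$ with $F=1$ and $p=q=2$, so that $v_t=w_t$. Let $e=(1,0)$. Take the samples $x_\pm=(1/2,\pm\sqrt3/2)$, both labeled $+1$, with loss $\max(0,1-w\cdot x_\pm)$. Then $L=1$, $e\cdot x_\pm=1/2$ and $x_+\cdot x_-=-1/2$.

Starting from $\sigma_0=0$ and $\rho_1=1$, define $\sigma_t>\sigma_{t-1}$ and $\rho_{t+1}$ by
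$$(\sigma_t-\sigma_{t-1})(t+\sigma_t)=\frac{\rho_t^2}{2},\qquad\rho_{t+1}=\Big(1-\frac1{t+\sigma_t}\Big)\rho_t .$$
The sequence $\rho_t$ is positive and strictly decreasing, and it involves no parameters. We can therefore choose $R>2$ with
$$R\rho_{T-1}<2<R\rho_{T-2}.$$

Run the first stage with $\eta=2R$. Its first update gives $w=Rx_+$ or $w=Rx_-$. Its second, made when the other sample is drawn, gives $w=R(x_++x_-)=Re$. Both margins now exceed 1, so it makes no further update and returns $w_1=Re$ and the radius $R$. For $\lambda\le1/R^2$ we have $c\le2$ and $f(w^*)\le f(w_1)=\lambda R^2/2\le1/2$. In particular, $\|w^*\|_{2,p}\le R$.

In the second stage, suppose that $t\le T-2$, $w_t=R\rho_te$ and $s_{t-1}=\lambda\sigma_{t-1}$. Both margins equal $R\rho_t/2>1$, so $z_t=0$ and $G_t=\lambda R\rho_t$. Then (2) gives $s_t=\lambda\sigma_t$, and the update gives $w_{t+1}=R\rho_{t+1}e$. By induction, $w_{T-1}=R\rho_{T-1}e$ and $s_{T-2}=\lambda\sigma_{T-2}$.

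At step $t=T-1$ both margins are below 1. By symmetry assume that $x_+$ is drawn, so that $z_t=-x_+$. Let $\lambda\to0$ with $T$ and $R$ fixed. Then $d_t\to0$ and $G_t\to1$, so $1/a_t\to\sqrt2R$ and
$$v_t-g_t/a_t\to Rb,\qquad b=\rho_{T-1}e+\sqrt2\,x_+ .$$
We have $\sqrt2\le|b|\le\sqrt2+1$ and $b\cdot x_-\le-(\sqrt2-1)/2$. Hence $w_T\to Rb/|b|$, and
$$\lim_{\lambda\to0}\,w_T\cdot x_-\le-\frac{\sqrt2-1}{2(\sqrt2+1)}\,R<-\frac R{12}.$$
For small enough $\lambda$, the loss on $x_-$ alone gives $f(w_T)\ge\frac12(1+R/12)\ge f(w^*)+R/24$. ■

**Proof of (b)** Put $B=qc^2/\lambda$ and $\varepsilon_t=\mathbb Ef(w_t)-f(w^*)$, and let $m_k$ be the mean of $\varepsilon_k,\dots,\varepsilon_T$. Lemma 2 holds on every run, so we may apply it with $u=w_k$, for which $\Phi(v_k)=0$ by (1). Summing from $k$ to $T$ and using (4),
$$\sum_{t=k}^T\big(f_t(w_t)-f_t(w_k)\big)\le(T-k+1)\frac Bk .$$
For $t\ge k$, the index $i_t$ is independent of $(w_t,w_k)$. Taking expectations therefore gives $m_k-\varepsilon_k\le B/k$. Since $m_{k+1}-m_k=(m_k-\varepsilon_k)/(T-k)$ for $k<T$,
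$$\varepsilon_T=m_T\le m_1+\sum_{k=1}^{T-1}\frac B{k(T-k)}=m_1+\frac{2B}T\sum_{k=1}^{T-1}\frac1k .$$
Theorem 3 gives $m_1\le B(1+\log T)/T$, and the claim follows. ■
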